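\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\calB}{\mathcal{B}}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\slope}{sl}
\DeclareMathOperator{\ran}{Im}

\title{A Characterization of Exact Sparse Representation Recovery\\ in Convex Optimization, with Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

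\begin{document}
\maketitle

\begin{abstract}
\noindent
In this paper, we determine when Tikhonov regularization with a general convex, 1-homogeneous penalty on a Banach space preserves the number of extreme points of a sparse signal, and how fast these extreme points converge. Carioni and Del Grande gave a sufficient condition, the Metric Non-Degenerate Source Condition (MNDSC), and left rates open. Assuming only that a dual certificate exists, we give a condition on a metric slope that is necessary and sufficient for their conclusion. The same slope gives the exact admissible noise level in a natural enlargement of their noise region. We then prove a dichotomy under a version of the MNDSC with extendable unit-speed curves. If the measured velocities of the curves span a finite-dimensional space, as they do for finitely many measurements, the coefficients and the extreme points converge at rate $\lambda$ and are Lipschitz functions of the noise and of the regularization parameter $\lambda$. No linear independence of derivatives is required. Otherwise, the worst-case error is $O(\sqrt\lambda)$ and is not $o(\sqrt\lambda)$. Among the applications, we show that the non-degenerate source condition of Duval and Peyr\'e is also necessary for spike deconvolution, in every dimension, when the kernel retains the low frequencies.
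\end{abstract}

\section{Introduction}

In this paper, we study the stability of sparse representations for the problem
\begin{equation}\label{soft}
\min_{u\in X}\ \frac12\|Ku-y_0-w\|^2+\lambda G(u), \tag{$\mathcal P_\lambda(y_0+w)$}
\end{equation}
where $X$ is a Banach space, $K$ is a linear operator with values in a Hilbert space $Y$, and $G$ is convex and positively 1-homogeneous. Its noiseless limit is
\begin{equation}\label{hard}
\min_{u\in X:\ Ku=y_0}G(u). \tag{$\mathcal P_h(y_0)$}
\end{equation}
The representer theorems of \cite{Boyer,BC} identify the atoms of these problems with the extreme points of $\{G\le1\}$. Accordingly, we take $y_0=Ku_0$, where $u_0=\sum_{i=1}^nc_0^iu_0^i$ is a positive combination of $n$ atoms. We ask whether the solution to \ref{soft} is again a unique combination of $n$ nearby atoms, for all parameters in a region
\[
N_{\alpha,\lambda_0}=\{(\lambda,w):\ 0\le\lambda\le\lambda_0,\ \|w\|\le\alpha\lambda\}.
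\]
This property is called \emph{exact sparse representation recovery}.

For Radon measures, it was established by Duval and Peyr\'e \cite{DP} under a non-degenerate source condition (NDSC) on the minimal-norm dual certificate $\eta_0=K_*p_0$. They assume that the measurements of the atoms \emph{and of their derivatives} are linearly independent, and they obtain the rate $O(\lambda)$. Random measurements were treated in \cite{PKP}, and piecewise constant images in \cite{DDP}. In finite dimension, a condition of the same type is sufficient and almost necessary for partly smooth regularizers \cite{VPF}.

The result closest to ours is due to Carioni and Del Grande \cite[Theorem 5.1]{CDG}; see also \cite{CDG2}. For a general $G$, they prove recovery when the $Ku_0^i$ are linearly independent and their MNDSC holds. The MNDSC asks that $\eta_0$ saturates only at the $u_0^i$ and is uniformly concave along curves joining nearby atoms. Their theorem has no converse and no rate. In \cite[Remark 5.2]{CDG}, the missing rate is attributed to the absence of an independence assumption on derivatives, and the question of proving $O(\lambda)$ is raised. The recent linear rate for ReLU networks in \cite{DBC} again uses such an assumption.

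We improve \cite[Theorem 5.1]{CDG} in three ways, keeping its functional setting.

First, we give a converse. We measure how quickly the Bregman distance $G-\langle\eta_0,\cdot\rangle$ can be decreased, starting from a configuration with too many atoms. Under the source condition, recovery holds \emph{if and only if} the $Ku_0^i$ are linearly independent and this slope is bounded below in the direction $-p_0$ (Theorem \ref{thm:iff}). The condition involves no curves, and it allows $\eta_0$ to saturate at other atoms. By contrast, the MNDSC as printed in \cite{CDG} can hold only at isolated atoms. Our result also covers its scale-invariant correction (Proposition \ref{prop:MNDSC}).

Second, we quantify the admissible noise. The slopes of configurations of $n+1$ atoms define a number $\sigma\in[0,\infty]$. Recovery holds for every $\alpha<\sigma$, even in the larger region
\[
\widehat N_{\alpha,\lambda_0}=\{(\lambda,w):\ 0\le\lambda\le\lambda_0,\ \|w-t\lambda p_0\|\le\alpha\lambda\text{ for some }t\in[0,1]\},
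\]
and it fails in this region for every $\alpha>\sigma$ (Theorem \ref{thm:sigma}).

Third, we answer the question on rates, still in metric terms (Theorem \ref{thm:rates}). Suppose that the curves in the MNDSC have unit speed and extend to a fixed length. Let $T\subset Y$ be the closed span of the $Ku_0^i$ and of the measured velocities at the $u_0^i$. For small $\alpha$, the worst-case error $E(\lambda)$ on coefficients and atoms satisfies
\[
E(\lambda)\asymp\lambda\quad\text{if }\dim T<\infty,\qquad\qquad 0<\limsup_{\lambda\to0}\frac{E(\lambda)}{\sqrt\lambda}<\infty\quad\text{if }\dim T=\infty.
\]
In the first case, the representation is moreover Lipschitz on $N_{\alpha,\lambda_0}$. Thus the linear rate depends on the dimension of $T$, and linear relations among the velocities do not affect it.

We conclude with examples. For smooth families of atoms, our hypothesis follows from a Hessian condition at the $u_0^i$. This gives the linear rate of \cite{DP} on any closed $C^2$ manifold without the full-rank assumption. It also gives linear rates for the BV and Wasserstein problems of \cite{CDG} at their regular atoms. For deconvolution, we prove that the NDSC is necessary and compute the critical $\alpha$.

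Several ideas are borrowed. The duality framework comes from \cite{DP,CDG}, and \cite{CDG} suggests metric slopes as a possible tool. Lower bounds on a slope characterize identifiable sets in the work of Lewis and Tian \cite{LT}, which builds on \cite{DL}. Our $\sigma$ is an analogue of their modulus of identifiability, and directional neighbourhoods are used as in \cite{Gf}. The upper bound $O(\sqrt\lambda)$ is the Bregman estimate of \cite{BO}. In finite dimension, linear rates without sharp minimality were found in \cite{NPV}.

\subsection{Outline of the paper}

Section \ref{sec:not} fixes the setting, and Section \ref{sec:min} collects the facts on duality. Section \ref{sec:loc} introduces the non-degeneracy conditions and their local consequences. The main theorems are proved in Section \ref{sec:main} and applied in Section \ref{sec:ex}. The appendix contains a lemma on compact convex sets.

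\section{Notations and Preliminaries}\label{sec:not}

Let $X$ be the dual of a separable Banach space $X_*$, and let $Y$ be a real Hilbert space with scalar product $(\cdot,\cdot)$. The projection onto a closed convex set $Q\subset Y$ is denoted by $\Pi_Q$.

\begin{assumption}[Assumptions on $G$ and $K$]
The functional $G:X\to[0,\infty]$ is convex, positively 1-homogeneous and weak* lower semi-continuous, with $G(0)=0$ and weak* compact sublevel sets. The linear operator $K:X\to Y$ is weak*-to-weak continuous, with pre-adjoint $K_*:Y\to X_*$. Its restriction to $B=\{G\le1\}$ is weak*-to-strong continuous.
\end{assumption}

These hypotheses are contained in those of \cite{CDG}. They imply that $KB$ is compact. Let $\calB$ be the weak* closure of $\Ext(B)$. It is a compact metric space, whose closed balls we denote by $B_\varepsilon(v)$.

A positive measure $\mu\in M^+(\calB)$ has a barycenter $u_\mu=\int v\,d\mu(v)$, defined in the weak* sense, and $G(u_\mu)\le\|\mu\|$. We call $\mu$ a \emph{representation} of $u$ if $u_\mu=u$ and $\|\mu\|=G(u)$. By Choquet's theorem, every $u$ with $G(u)<\infty$ has a representation \cite[Remark 2.9]{CDG}.

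Throughout, $u_0^1,\dots,u_0^n\in\calB$ are distinct, $n\ge1$, $c_0^i>0$, and
\[
\mu_0=\sum_{i=1}^nc_0^i\delta_{u_0^i},\qquad u_0=u_{\mu_0},\qquad y_0=Ku_0,\qquad m_0=\|\mu_0\|.
\]
We always take $\varepsilon<\frac12\min_ic_0^i$ so small that the balls $B_\varepsilon(u_0^i)$ are disjoint. When the $Ku_0^i$ are linearly independent, we also require $Kv^1,\dots,Kv^n$ to be uniformly linearly independent for $v^i\in B_\varepsilon(u_0^i)$. We set
\[
\calB^i_\varepsilon=\{v\in B_\varepsilon(u_0^i):G(v)=1\},\qquad
S_\varepsilon=\Big\{\sum_{i=1}^nc^i\delta_{v^i}:\ v^i\in B_\varepsilon(u_0^i),\ |c^i-c_0^i|\le\varepsilon\Big\}.
\]
The constants implicit in $\lesssim$ and $\asymp$ never depend on $(\lambda,w)$.

\section{Minimization Problems}\label{sec:min}

A measure is \emph{optimal} for $(\lambda,w)$ if it is a representation of a solution to \ref{soft}. For $(\lambda,w)=(0,0)$, the problem is understood to be \ref{hard}. Optimal measures exist by the direct method.

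\begin{definition}[Exact sparse representation recovery]
A pair $(\lambda,w)$ is \emph{$\varepsilon$-exact} if it has exactly one optimal measure, and this measure belongs to $S_\varepsilon$. \emph{Exact sparse representation recovery} (ESRR) holds if, for every small $\varepsilon>0$, there are $\alpha,\lambda_0>0$ such that all pairs in $N_{\alpha,\lambda_0}$ are $\varepsilon$-exact.
\end{definition}

Having one optimal measure means that the solution is unique and uniquely representable. Hence ESRR is the conclusion of \cite[Theorem 5.1]{CDG}. The further assertion there, that the dual certificate equals $1$ at the recovered atoms, is contained in the next lemma.

\subsection{Duality and optimality conditions}

Let
\[
P=\{p\in Y:(p,Ku)\le G(u)\ \ \forall u\in X\}=\{p\in Y:(p,Kv)\le1\ \ \forall v\in\calB\},
\]
and let $\Exc(p)=\{v\in\calB:(p,Kv)=1\}$ for $p\in P$. Note that $G=1$ on $\Exc(p)$. For $p\in P$ and $\mu\in M^+(\calB)$ we have
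\begin{equation}\label{chain}
(p,Ku_\mu)\le G(u_\mu)\le\|\mu\|,\quad\text{with equality throughout if and only if }\supp\mu\subset\Exc(p).
\end{equation}

\begin{lemma}\label{lem:opt}
Let $\lambda>0$. A measure $\mu\in M^+(\calB)$ is optimal for $(\lambda,w)$ if and only if there is $p\in P$ with
\begin{equation}\label{oc}
Ku_\mu-y_0=w-\lambda p,\qquad\supp\mu\subset\Exc(p).
\end{equation}
In this case $p=p_{\lambda,w}:=\Pi_P((y_0+w)/\lambda)$.
\end{lemma}

\begin{proof}
Put $p=(y_0+w-Ku)/\lambda$. By convexity, $u$ is a solution if and only if $K_*p\in\partial G(u)$. By homogeneity, this means that $p\in P$ and $(p,Ku)=G(u)$. The equivalence now follows from \eqref{chain}. Moreover, $(Ku,q-p)\le0$ for all $q\in P$, which characterizes $p$ as the stated projection.
\end{proof}

We will refer to the following two conditions:
\begin{itemize}
\item[$(i)$] the set $F=\{p\in P:(p,Ku_0^i)=1\text{ for all }i\}$ is non-empty;
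\item[$(ii)$] $\Exc(p_0)=\{u_0^1,\dots,u_0^n\}$, where $p_0=\Pi_F0$.
\end{itemize}
Together, they are equivalent to the first two conditions of the MNDSC. \emph{The source condition $(i)$ is assumed until the end of Section \ref{sec:main}}, and we write $\eta_0=K_*p_0$. Condition $(ii)$ is assumed only where stated.

Since $(p_0,y_0)=m_0$, \eqref{chain} shows that \ref{hard} has value $m_0$. It also shows that, if $Ku_\mu=y_0$, then
\begin{equation}\label{oc0}
\mu\text{ is optimal for }(0,0)\iff\|\mu\|\le m_0\iff\supp\mu\subset\Exc(p_0).
\end{equation}
The next lemma is a shifted version of \cite[Proposition 1]{DP}.

\begin{lemma}[Convergence of the dual solutions]\label{lem:dual}
For every $z\in Y$, we have $p_{\lambda,\lambda z}\to\Pi_Fz$ as $\lambda\to0$. If $\delta>\alpha\ge0$ and $\lambda_0$ is small, then $\|p_{\lambda,w}-p_0\|\le\delta$ for all $(\lambda,w)\in\widehat N_{\alpha,\lambda_0}$ with $\lambda>0$.
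\end{lemma}

\begin{proof}
The point $p_{\lambda,\lambda z}$ minimizes $\frac12\|p-z\|^2+\lambda^{-1}(m_0-(p,y_0))$ over $P$. The second term is non-negative on $P$ and vanishes exactly on $F$. Thus $\|p_{\lambda,\lambda z}-z\|\le\|\Pi_Fz-z\|$ and $(p_{\lambda,\lambda z},y_0)\to m_0$. Every weak cluster point therefore lies in $F$ and equals $\Pi_Fz$. The norm inequality makes the convergence strong.

For $t\in[0,1]$ and $p\in F$ we have $(tp_0-p_0,p-p_0)\le0$, so $\Pi_F(tp_0)=p_0$. The maps $z\mapsto p_{\lambda,\lambda z}$ are 1-Lipschitz. Hence they converge uniformly to $p_0$ on the segment $[0,p_0]$, and the second claim follows.
\end{proof}

\section{Local properties of the solutions}\label{sec:loc}

We first reduce exactness to an upper bound on the number of atoms.

\begin{lemma}\label{lem:loc}
Suppose that the $Ku_0^i$ are linearly independent and that $\mu_0$ is the only optimal measure for $(0,0)$. Given $\alpha$ and $\varepsilon$, there is $\lambda_0>0$ such that, for $(\lambda,w)\in\widehat N_{\alpha,\lambda_0}$:
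\begin{enumerate}
\item[(a)] every optimal $\mu$ satisfies $|\mu(B_\varepsilon(u_0^i))-c_0^i|\le\varepsilon$ for all $i$;
\item[(b)] if every optimal measure has at most $n$ support points, then $(\lambda,w)$ is $\varepsilon$-exact.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\mu$ is optimal and $\lambda>0$, comparison with $u_0$ gives
\begin{equation}\label{energy}
\tfrac12\|Ku_\mu-y_0-w\|^2+\lambda\|\mu\|\le\tfrac12\|w\|^2+\lambda m_0 .
\end{equation}
Let $\mu_k$ be optimal for $(\lambda_k,w_k)$, where $\lambda_k\to0$ and $\|w_k\|=O(\lambda_k)$. By \eqref{energy}, the sequence is bounded, and each weak* cluster point $\mu$ satisfies $Ku_\mu=y_0$ and $\|\mu\|\le m_0$. By \eqref{oc0}, $\mu=\mu_0$. The boundaries of the balls are $\mu_0$-null, so (a) follows.

In the situation of (b), each optimal measure has one atom in each ball, and so lies in $S_\varepsilon$. The average of two optimal measures is optimal by \eqref{oc} or \eqref{oc0}. Hence all optimal measures have the same atoms $v^i$. They also have the same $Ku_\mu$, and the linear independence of the $Kv^i$ determines the coefficients.
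\end{proof}

\subsection{Slope Non-Degenerate Source Condition}

\begin{definition}[Slope]
The slope $\slope(\mu)\in[0,\infty]$ of $\mu\in M^+(\calB)$ is the least $\delta\ge0$ such that
\begin{equation}\label{slope}
\|\mu\|-\langle\eta_0,u_\mu\rangle\le G(u)-\langle\eta_0,u\rangle+\delta\|Ku-Ku_\mu\|\qquad\forall u\in X.
\end{equation}
It is $\infty$ if no such $\delta$ exists.
\end{definition}

To prove that $\slope(\mu)>\delta$, it is therefore enough to exhibit one competitor $u$.

\begin{lemma}\label{lem:slope}
For $\delta\in[0,\infty)$, we have $\slope(\mu)\le\delta$ if and only if there is $p\in P$ with $\|p-p_0\|\le\delta$ and $\supp\mu\subset\Exc(p)$.
\end{lemma}

\begin{proof}
Given such a $p$, the left-hand side of \eqref{slope} equals $(p-p_0,Ku_\mu)$. This is at most $(p-p_0,Ku)+\delta\|Ku-Ku_\mu\|$, and $(p,Ku)\le G(u)$.

Conversely, assume \eqref{slope} and define
\[
f(y)=(p_0,y)+\inf_{u\in X}\big\{G(u)-\langle\eta_0,u\rangle+\delta\|Ku-y\|\big\}.
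\]
This function is sublinear on $Y$ and satisfies
\[
(p_0,y)\le f(y)\le(p_0,y)+\delta\|y\|,\qquad f(Ku)\le G(u),\qquad f(Ku_\mu)\ge\|\mu\|.
\]
The Hahn--Banach theorem gives $p\in Y$ with $(p,\cdot)\le f$ and $(p,Ku_\mu)=f(Ku_\mu)$. The three properties yield, in order, $\|p-p_0\|\le\delta$, $p\in P$, and equality in \eqref{chain}.
\end{proof}

In particular, the slope depends only on the support, and we may write $\slope(V)$ for a finite set $V\subset\calB$.

\begin{definition}[Slope Non-Degenerate Source Condition]
We say that $u_0$ satisfies the SNDSC if there is $\delta>0$ with the following property: $\slope(\mu)>\delta$ for every $\mu\in M^+(\calB)$ that has more than $n$ support points and satisfies
\begin{equation}\label{direction}
\|Ku_\mu-y_0+\lambda p_0\|\le\delta\lambda\quad\text{for some }\lambda\in[0,\delta].
\end{equation}
\end{definition}

If the direction is ignored, it suffices to look at $n+1$ atoms.

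\begin{definition}[Splitting threshold]
We set
\[
\sigma=\sup_{\varepsilon>0}\ \inf\big\{\slope(V):\ V\subset\calB,\ \#V=n+1,\ V\cap B_\varepsilon(u_0^i)\ne\emptyset\text{ for all }i\big\},
\]
with $\inf\emptyset=\infty$.
\end{definition}

The third condition of the MNDSC \cite[Definition 4.2]{CDG} reads as follows.
\begin{itemize}
\item[$(iii)$] There are $\varepsilon,\delta,M>0$ such that any two distinct points of $B_\varepsilon(u_0^i)$ are joined by a continuous curve $\gamma:[0,1]\to B_\varepsilon(u_0^i)$ with $\|(K\gamma)''\|\le M$ and $\langle\eta_0,\gamma\rangle''<-\delta$ on $(0,1)$.
\end{itemize}

\begin{proposition}[Comparison with the MNDSC]\label{prop:MNDSC}
\leavevmode
\begin{enumerate}
\item[(a)] Condition $(iii)$ implies that every $u_0^i$ is isolated in $\calB$.
\item[(b)] Assume $(ii)$. Suppose that, for some $\varepsilon,\delta>0$, any two distinct points of each $\calB^i_\varepsilon$ are joined by a curve $\gamma:[0,1]\to B$ such that $K\gamma$ is continuous, is twice weakly differentiable on $(0,1)$, and
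\begin{equation}\label{invariant}
\langle\eta_0,\gamma\rangle''<-\delta\|(K\gamma)''\|\quad\text{on }(0,1).
\end{equation}
Then $\sigma>0$. In particular, the MNDSC implies $\sigma>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Join $u_0^i$ to another point $v\in B_\varepsilon(u_0^i)$. Strong concavity gives
\[
1\ge\langle\eta_0,\gamma(\tfrac12)\rangle\ge\tfrac12(1+\langle\eta_0,v\rangle)+\tfrac\delta8 .
\]
Hence $\langle\eta_0,v\rangle\le1-\delta/4$. By continuity, $v$ stays away from $u_0^i$.

(b) By $(ii)$ and compactness, there is $\delta'\in(0,\delta]$ such that $\Exc(p)\subset\bigcup_i\calB^i_\varepsilon$ whenever $p\in P$ and $\|p-p_0\|\le\delta'$. Suppose that two points of $\Exc(p)$ lie in the same $\calB_\varepsilon^i$, and join them by $\gamma$. By \eqref{invariant}, the function $(p,K\gamma)$ is strictly concave. It equals $1$ at both endpoints and is at most $1$, which is impossible. Thus $\#\Exc(p)\le n$, and Lemma \ref{lem:slope} gives $\sigma\ge\delta'$. Finally, $(iii)$ implies \eqref{invariant} with $\delta/M$ in place of $\delta$.
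\end{proof}

\begin{remark}
The obstruction in (a) comes from the normalization. In \cite[Lemma 6.4]{CDG}, for instance, both second derivatives carry a factor $|x_1-x_2|^2$. The computation there establishes \eqref{invariant}, which is unaffected by this factor.
\end{remark}

\subsection{Extendable curves}

A rate of convergence for the atoms depends on the choice of a metric, so we make the metric part of the hypothesis.

\begin{definition}[Extendable MNDSC]\label{def:E}
We say that $u_0$ satisfies the \emph{extendable MNDSC} if $(i)$ and $(ii)$ hold, and there are $\varepsilon_0,r,\kappa,M>0$ and sets $A_i\subset B$ containing $u_0^i$, each endowed with a metric $d$, with the following properties. Write $A_i(t)=\{v\in A_i:d(v,u_0^i)\le t\}$. Call a 1-Lipschitz curve $\gamma:[-2r,2r]\to A_i$ \emph{admissible} if $K\gamma$ is of class $C^2$ and
\[
\|(K\gamma)''\|\le M,\qquad\langle\eta_0,\gamma\rangle''\le-\kappa.
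\]
We require that $\calB^i_{\varepsilon_0}\subset A_i(r)$, and that for all distinct $v,v'\in A_i(r)$ there is an admissible curve with $\gamma(0)=v$ and $\gamma(d(v,v'))=v'$.
\end{definition}

Assume this condition for the rest of the section. Let $W_i$ consist of $Ku_0^i$ and of the velocities $(K\gamma)'(0)$ of the admissible curves in $A_i$ with $\gamma(0)=u_0^i$. Define
\[
W=\overline{\operatorname{conv}}\bigcup_i(W_i\cup-W_i),\qquad h(q)=\sup_{\nu\in W}(q,\nu),\qquad T=\overline{\operatorname{span}}\,W.
\]
For each $t\in(0,r]$, the velocity at $0$ of any admissible curve lies within $Mt/2$ of the compact set $t^{-1}(KB-KB)$. These velocities therefore form a totally bounded set. Consequently, $W$ is compact and $K$ is Lipschitz on $(A_i(r),d)$. We also set
\begin{equation}\label{rho}
\rho=\inf\Big\{\frac{1-\langle\eta_0,v\rangle}{\dist(Kv,T)}:\ v\in\calB,\ Kv\notin T\Big\}\in[0,\infty].
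\end{equation}
Since $T$ contains the $Ku_0^i$, for finite $\delta\ge0$ we have
\begin{equation}\label{ball}
\delta\le\rho\iff p_0+q\in F\ \text{ for all }q\in T^\perp\text{ with }\|q\|\le\delta .
\end{equation}

\begin{lemma}\label{lem:growth}
Let $v,v'\in A_i(r)$ and $p\in P$. Then
\begin{gather}
\dist\big(Kv-Ku_0^i,\ d(v,u_0^i)W\big)\le\tfrac M2d(v,u_0^i)^2,\label{taylor}\\
\tfrac12(\kappa-M\|p-p_0\|)\,d(v,v')^2\le1-(p,Kv')\le\tfrac M2\|p\|\,d(v,v')^2\quad\text{if }v\in\Exc(p).\label{quad}
\end{gather}
Moreover, $\rho>0$, $F\subset p_0+T^\perp$, and
\begin{equation}\label{face}
1-(q,Kv)\ge\Big(1-\frac{\|q-p_0\|}{\rho}\Big)(1-\langle\eta_0,v\rangle)\qquad\forall q\in F,\ v\in\calB.
\end{equation}
\end{lemma}

\begin{proof}
If $\gamma$ is admissible and $\gamma(0)\in\Exc(p)$, then $(p,K\gamma)$ has an interior maximum at $0$, so $(p,(K\gamma)'(0))=0$. This gives $F\subset p_0+T^\perp$. Taylor's formula gives \eqref{taylor} and \eqref{quad}.

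These two estimates imply $1-\langle\eta_0,v\rangle\ge\frac\kappa M\dist(Kv,T)$ on $\calB^i_{\varepsilon_0}$. On the rest of $\Ext(B)$, the left-hand side is bounded away from zero by $(ii)$, because non-zero extreme points satisfy $G=1$. Hence $\langle\eta_0,v\rangle+\beta\dist(Kv,T)\le1$ on $\Ext(B)$ for some $\beta>0$. By continuity the same holds on $\calB$, so $\rho\ge\beta$. Finally, \eqref{face} follows from $(q-p_0,Kv)\le\|q-p_0\|\dist(Kv,T)$.
\end{proof}

The next lemma replaces the implicit function theorem. It shows that the positions of the atoms control the certificate along $T$, and that the atoms move almost parallel to $T$.

\begin{lemma}\label{lem:tangent}
Let $0<\tau\le r/2$. Let $p,p'$ belong to a fixed bounded subset of $P$, and let $v\in\Exc(p)\cap A_i(\tau)$ and $v'\in\Exc(p')\cap A_i(\tau)$. Then, with constants independent of $\tau,p,p',v,v'$,
\begin{align}
\sup_{\nu\in W_i}|(p-p',\nu)|&\lesssim d(v,v')+\tau\|p-p'\|,\label{tan}\\
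\dist(Kv-Kv',T)&\lesssim\tau\,d(v,v').\label{nor}
\end{align}
\end{lemma}

\begin{proof}
Put $q=p-p'$ and $\ell=d(v,v')\le2\tau$. By \eqref{quad},
\[
0\le(q,Kv)=1-(p',Kv)\lesssim\ell^2 .
\]
Let $\gamma$ be any admissible curve in $A_i$ with $\gamma(0)=v$, and let $f=1-(p',K\gamma)\ge0$. We argue as in Glaeser's inequality \cite{Gl}. Since
\[
0\le f(\pm\ell)\le f(0)\pm\ell f'(0)+\tfrac M2\|p'\|\ell^2
\]
and $f(0)\lesssim\ell^2$, we get $|f'(0)|\lesssim\ell$. This also holds if $\ell=0$, since $0$ is then a minimum of $f$. As $(p,(K\gamma)'(0))=0$, we obtain $|(q,(K\gamma)'(0))|\lesssim\ell$. Joining $v$ to an arbitrary $v''\in A_i(\tau)$, we deduce that
\begin{equation}\label{third}
|(q,Kv''-Kv)|\lesssim\tau\ell+\tau^2\|q\|.
\end{equation}
The choice $v''=u_0^i$ proves \eqref{tan} for $\nu=Ku_0^i$. Now let $\nu=(K\gamma_0)'(0)$, where $\gamma_0$ is admissible and $\gamma_0(0)=u_0^i$. Then $\gamma_0(\tau)\in A_i(\tau)$ and $\tau\nu=K\gamma_0(\tau)-Ku_0^i+O(\tau^2)$. Applying \eqref{third} to $\gamma_0(\tau)$ and to $u_0^i$, and dividing by $\tau$, completes the proof of \eqref{tan}.

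For \eqref{nor}, assume $\ell>0$ and let $\gamma$ join $v$ to $v'$. Both $\gamma(0)$ and $\gamma(\tau)$ lie in $A_i(2\tau)$. By \eqref{taylor}, their images under $K$ are within $O(\tau^2)$ of $T$. Hence $\dist((K\gamma)'(0),T)\lesssim\tau$. We conclude from $Kv'-Kv=\ell(K\gamma)'(0)+O(\ell^2)$.
\end{proof}

\section{Exact Sparse Representation Recovery}\label{sec:main}

\subsection{Characterization and noise threshold}

In this subsection, nothing is assumed about the structure of $\calB$.

\begin{theorem}[Characterization of exact sparse representation recovery]\label{thm:iff}
Assume the source condition $(i)$. Then ESRR holds if and only if $u_0$ satisfies the SNDSC and $Ku_0^1,\dots,Ku_0^n$ are linearly independent. In this case, $\alpha$ can be chosen independently of $\varepsilon$.
\end{theorem}

\begin{proof}
Assume the SNDSC with constant $\delta$, together with linear independence. Let $\mu$ be optimal for $(0,0)$. By \eqref{oc0} and Lemma \ref{lem:slope}, the measure $\frac12(\mu+\mu_0)$ has slope zero, and it satisfies \eqref{direction} with $\lambda=0$. It therefore has at most $n$ support points. Thus $\supp\mu\subset\supp\mu_0$, and linear independence gives $\mu=\mu_0$.

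Take $\alpha=\delta/3$. By Lemma \ref{lem:dual}, for small $\lambda_0\le\delta$ we have $\|p_{\lambda,w}-p_0\|\le\delta/2$ for $(\lambda,w)\in N_{\alpha,\lambda_0}$ with $\lambda>0$. Every optimal $\mu$ then satisfies $\slope(\mu)\le\delta/2$ and
\[
\|Ku_\mu-y_0+\lambda p_0\|=\|w-\lambda(p_{\lambda,w}-p_0)\|\le\delta\lambda .
\]
So $\mu$ has at most $n$ support points, and Lemma \ref{lem:loc} gives ESRR.

Conversely, suppose that all pairs in $N_{\alpha,\lambda_0}$ are $\varepsilon$-exact. If $\sum_ib^iKu_0^i=0$, then by \eqref{oc0} the measures $\sum_i(c_0^i+tb^i)\delta_{u_0^i}$ are optimal for $(0,0)$ when $|t|$ is small. Hence $b=0$.

Let $\delta=\min\{\alpha/2,\lambda_0\}$, and let $\mu$ satisfy \eqref{direction} and $\slope(\mu)\le\delta$. Take $p$ from Lemma \ref{lem:slope} and set $w=Ku_\mu-y_0+\lambda p$. Then $\|w\|\le2\delta\lambda$, so $(\lambda,w)\in N_{\alpha,\lambda_0}$. If $\lambda>0$, then $\mu$ is optimal by \eqref{oc}. If $\lambda=0$, then $Ku_\mu=y_0$ and $\|\mu\|=(p,y_0)\le m_0$, so $\mu$ is optimal by \eqref{oc0}. In both cases $\mu$ has $n$ support points, which proves the SNDSC.
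\end{proof}

\begin{theorem}[Exact noise threshold]\label{thm:sigma}
Assume $(i)$, and let the $Ku_0^i$ be linearly independent.
\begin{enumerate}
\item[(a)] If $0\le\alpha<\sigma$, then for every small $\varepsilon>0$ there is $\lambda_0>0$ such that all pairs in $\widehat N_{\alpha,\lambda_0}\supset N_{\alpha,\lambda_0}$ are $\varepsilon$-exact.
\item[(b)] If $\alpha>\sigma$, then for every $\lambda>0$ there is $w$ with $\|w-\lambda p_0\|\le\alpha\lambda$ such that $(\lambda,w)$ has an optimal measure with $n+1$ atoms.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Condition $(ii)$ holds. Indeed, a further point $v\in\Exc(p_0)$ would give a set $\{u_0^1,\dots,u_0^n,v\}$ of slope zero, forcing $\sigma=0$. By \eqref{oc0}, $\mu_0$ is then the only optimal measure for $(0,0)$.

Choose $\delta\in(\alpha,\sigma)$, and take $\varepsilon$ so small that the infimum in the definition of $\sigma$ exceeds $\delta$. Let $(\lambda,w)\in\widehat N_{\alpha,\lambda_0}$ with $\lambda>0$ and $\lambda_0$ small. By Lemma \ref{lem:dual}, $\|p_{\lambda,w}-p_0\|\le\delta$. By Lemma \ref{lem:loc}(a), $\Exc(p_{\lambda,w})$ meets every $B_\varepsilon(u_0^i)$. If this set had more than $n$ points, it would contain a set $V$ of $n+1$ points meeting every ball. Lemma \ref{lem:slope} would give $\slope(V)\le\delta$, a contradiction. We conclude by Lemma \ref{lem:loc}(b).

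(b) Choose $\delta\in(\sigma,\alpha)$. For every small $\varepsilon$, Lemma \ref{lem:slope} provides $p\in P$ with $\|p-p_0\|\le\delta$ and distinct $v^0,\dots,v^n\in\Exc(p)$ with $v^i\in B_\varepsilon(u_0^i)$ for $i\ge1$. Set
\[
\mu=\varepsilon\delta_{v^0}+\sum_{i=1}^nc_0^i\delta_{v^i},\qquad w=Ku_\mu-y_0+\lambda p .
\]
Then $\mu$ is optimal by \eqref{oc}. Since $Ku_\mu\to y_0$ as $\varepsilon\to0$, we have $\|w-\lambda p_0\|\le\alpha\lambda$ for small $\varepsilon$.
\end{proof}

By Proposition \ref{prop:MNDSC}, part (a) contains \cite[Theorem 5.1]{CDG} and its scale-invariant version. The MNDSC is unchanged if the scalar product of $Y$ is replaced by an equivalent one with the same minimal-norm certificate. Among conditions with this invariance, $\sigma>0$ is the weakest that implies ESRR.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:sigma}, $\sigma>0$ if and only if ESRR holds for every operator $LK$, with $L$ an isomorphism of $Y$, whose minimal-norm certificate for $u_0$ is $\eta_0$.
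\end{corollary}

\begin{proof}
By \eqref{slope}, passing to such an operator changes all slopes by bounded factors. The positivity of $\sigma$ is therefore preserved in both directions, and Theorem \ref{thm:sigma}(a) gives one implication.

Suppose that $\sigma=0$. The operator given by the BFGS formula
\[
Ay=y-\frac{(y_0,y)}{\|y_0\|^2}y_0+\frac{(p_0,y)}{m_0}p_0
\]
is positive and injective, because $(p_0,y_0)=m_0>0$. As a finite-rank perturbation of the identity, it is invertible. Moreover, $Ay_0=p_0$. For $L=A^{1/2}$, the set $F$ is replaced by $L^{-1}F$. This set contains $L^{-1}p_0=Ly_0$ and lies in a hyperplane orthogonal to $Ly_0$. Its element of minimal norm is thus $Ly_0$, and the certificate is $K_*L^2y_0=\eta_0$.

It suffices to disprove ESRR for $LK$, so we may assume $p_0=y_0$. For any $\alpha,\lambda>0$, Theorem \ref{thm:sigma}(b) gives a measure with $n+1$ atoms that is optimal for data $(1+\lambda)y_0+w'$, with $\|w'\|\le\alpha\lambda$. Dividing the measure, the data and $\lambda$ by $1+\lambda$ preserves \eqref{oc}. This produces a pair in $N_{\alpha,\lambda}$ that is not $\varepsilon$-exact for any $\varepsilon$.
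\end{proof}

\begin{remark}
For one fixed scalar product, ESRR can hold even when $(ii)$ fails, so the direction in \eqref{direction} matters. Let $K$ be the identity of $\R^2$, let $B$ be the convex hull of the unit discs centered at $(\pm1,0)$, and let $u_0=u_0^1=(1,1)$. Then $p_0=(0,1)$ and $\Exc(p_0)=\{(\pm1,1)\}$. For small $\alpha$ and $\lambda>0$, the solution $u=u_0+w-\lambda p_{\lambda,w}$ satisfies $u_1>u_2>0$. It is therefore a multiple of an extreme point close to $u_0$, and ESRR holds.
\end{remark}

\subsection{Rates of convergence}

For $\mu=\sum_ic^i\delta_{v^i}$ and $\mu'=\sum_ic'^i\delta_{v'^i}$ with $v^i,v'^i\in A_i$, put
\[
D(\mu,\mu')=\sum_{i=1}^n\big(|c^i-c'^i|+d(v^i,v'^i)\big).
\]

\begin{theorem}[Dichotomy of rates]\label{thm:rates}
Assume the extendable MNDSC, and let the $Ku_0^i$ be linearly independent. Then $\sigma>0$ and $\rho>0$. Fix $0<\alpha<\sigma$. For small $\lambda$, let $\mu_{\lambda,w}$ be the unique optimal measure, and set
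\[
E(\lambda)=\sup_{\|w\|\le\alpha\lambda}D(\mu_{\lambda,w},\mu_0).
\]
Then $\lambda\lesssim E(\lambda)\lesssim\sqrt\lambda$, and the following statements hold.
\begin{enumerate}
\item[(a)] If $\dim T<\infty$ and $\alpha<\rho$, then $E(\lambda)\asymp\lambda$. If also $\alpha<\kappa/M$, then for small $\lambda_0$
\[
D(\mu_{\lambda,w},\mu_{\lambda',w'})\lesssim|\lambda-\lambda'|+\|w-w'\|\qquad\forall(\lambda,w),(\lambda',w')\in N_{\alpha,\lambda_0}.
\]
\item[(b)] If $\dim T=\infty$ or $\alpha>\rho$, then $\limsup_{\lambda\to0}E(\lambda)/\sqrt\lambda>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Admissible curves, restricted and affinely reparametrized, satisfy \eqref{invariant} for any $\delta<\kappa/M$. So $\sigma>0$, while $\rho>0$ by Lemma \ref{lem:growth}. Apply Theorem \ref{thm:sigma}(a) with some $\varepsilon\le\varepsilon_0$. The atoms $v^i$ of $\mu_{\lambda,w}$ then lie in $A_i(r)$. The coefficients $c^i$ are bounded above and away from zero, and $p=p_{\lambda,w}$ is bounded. We write $y=\sum_ic^iKv^i$, so that $y-y_0=w-\lambda p=O(\lambda)$.

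Let $\mu'=\sum_ic'^i\delta_{v'^i}$ be a second such measure, or $\mu_0$. Let $y'=Ku_{\mu'}$, and let $p'\in P$ satisfy $\supp\mu'\subset\Exc(p')$. Then
\begin{equation}\label{mono}
(p-p',y-y')=\sum_ic^i\big(1-(p',Kv^i)\big)+\sum_ic'^i\big(1-(p,Kv'^i)\big),
\end{equation}
and every term on the right is non-negative. Since the $Kv^i$ are uniformly linearly independent and $K$ is Lipschitz on $A_i(r)$, we also have
\begin{equation}\label{coef}
D(\mu_{\lambda,w},\mu')\lesssim\|y-y'\|+\sum_id(v^i,v'^i).
\end{equation}

\emph{Step 1: general bounds.} For $w=0$ we have $\lambda\|p_{\lambda,0}\|=\|y-y_0\|\lesssim E(\lambda)$. Since $p_{\lambda,0}\to p_0\ne0$, this gives $E(\lambda)\gtrsim\lambda$.

Fix $\delta\in(0,\rho)$ and let $q\in F$ with $\|q-p_0\|\le\delta$. By \eqref{face}, and by \eqref{quad} applied to $p_0$, we have $1-(q,Kv^i)\gtrsim d(v^i,u_0^i)^2$. Using \eqref{mono} and \eqref{coef} with $(\mu',p')=(\mu_0,q)$, we obtain
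\begin{equation}\label{basic}
D(\mu_{\lambda,w},\mu_0)^2\lesssim\lambda\|p-q\|+\lambda^2,
\end{equation}
uniformly in $q$. The choice $q=p_0$ gives $E(\lambda)\lesssim\sqrt\lambda$. For small $\lambda$, we may therefore apply \eqref{tan} with $\tau=E(\lambda)$, $p'=p_0$ and $v'=u_0^i$. This yields
\begin{equation}\label{hbound}
h(p-p_0)\lesssim E(\lambda).
\end{equation}

\emph{Step 2: the linear rate.} Let $\dim T<\infty$ and $\alpha<\delta<\rho$. Then $W$ is a neighbourhood of zero in $T$, so $\|\Pi_Tz\|\lesssim h(z)$ for all $z\in Y$. We compare $p$ with a certificate of $u_0$ adapted to the noise, namely
\[
q=p_0+\Pi_{T^\perp}(p-p_0).
\]
For small $\lambda$, Lemma \ref{lem:dual} gives $\|q-p_0\|\le\delta$, and \eqref{ball} gives $q\in F$. By \eqref{hbound}, $\|p-q\|=\|\Pi_T(p-p_0)\|\lesssim E(\lambda)$. Taking the supremum over $w$ in \eqref{basic}, we find $E(\lambda)^2\lesssim\lambda E(\lambda)+\lambda^2$. Hence $E(\lambda)\lesssim\lambda$.

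\emph{Step 3: Lipschitz dependence.} Assume in addition that $\alpha<\kappa/M$, and let $\lambda'\le\lambda$. The case $\lambda'=0$ is Step 2, so let $\lambda'>0$. Put
\[
p'=p_{\lambda',w'},\qquad D=D(\mu_{\lambda,w},\mu_{\lambda',w'}),\qquad\Delta=|\lambda-\lambda'|+\|w-w'\|.
\]
By \eqref{oc},
\[
(y-y')+\lambda(p-p')=w-w'-(\lambda-\lambda')p'.
\]
The two terms on the left have a non-negative scalar product by \eqref{mono}. Therefore
\begin{equation}\label{Delta}
\|y-y'\|+\lambda\|p-p'\|\lesssim\Delta.
\end{equation}
By Step 2, Lemma \ref{lem:tangent} applies with $\tau$ a fixed multiple of $\lambda$. Write
\[
y-y'=\sum_i(c^i-c'^i)Kv^i+\sum_ic'^i(Kv^i-Kv'^i).
\]
From \eqref{taylor}, \eqref{nor}, \eqref{tan} and \eqref{Delta}, we get
\[
\|\Pi_{T^\perp}(y-y')\|\lesssim\lambda D,\qquad\|\Pi_T(p-p')\|\lesssim D+\Delta .
\]
Splitting the scalar product along $T$ and $T^\perp$, and using \eqref{Delta} again, gives
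\[
(p-p',y-y')\lesssim(D+\Delta)\Delta+\frac\Delta\lambda\,\lambda D .
\]
For small $\lambda_0$, the quantity $\kappa-M\|p-p_0\|$ is bounded below by a positive constant, by Lemma \ref{lem:dual}. Thus \eqref{quad} and \eqref{mono} give $\sum_id(v^i,v'^i)^2\lesssim(p-p',y-y')$. With \eqref{coef}, we obtain $D^2\lesssim D\Delta+\Delta^2$, that is, $D\lesssim\Delta$. This proves (a).

\emph{Step 4: the case $\dim T=\infty$.} By Lemma \ref{lem:singular}, there are arbitrarily small $s>0$ and corresponding unit vectors $z$ with
\[
h(z)\le s,\qquad\dist(z,5s^{-1}W)\le\tfrac12 .
\]
Take $\lambda=s^2$ and $w^\pm=\pm\alpha\lambda z$. Let $y^\pm$ and $p^\pm$ be the associated measurements and dual solutions, and write $E=E(\lambda)$. By \eqref{oc},
\[
2\alpha\lambda=(z,y^+-y^-)+\lambda(z,p^+-p^-).
\]
Since $y-y_0=\sum_i(c^i-c_0^i)Ku_0^i+\sum_ic^i(Kv^i-Ku_0^i)$, estimate \eqref{taylor} gives
\[
|(z,y^\pm-y_0)|\lesssim sE+E^2.
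\]
Projections are non-expansive, so $\|p^+-p^-\|\le2\alpha$. Hence
\[
(z,p^+-p^-)\le\alpha+5s^{-1}h(p^+-p^-),
\]
where $h(p^+-p^-)\lesssim E$ by \eqref{hbound}. Altogether, $\alpha\lambda\lesssim\sqrt\lambda\,E+E^2$. Thus $E(\lambda)\gtrsim\sqrt\lambda$ along a sequence $\lambda\to0$.

\emph{Step 5: the case $\alpha>\rho$.} Suppose that $E(\lambda)=o(\sqrt\lambda)$. By \eqref{taylor}, $\dist(y-y_0,T)=o(\lambda)$. Taking $w=\lambda z$ and using Lemma \ref{lem:dual}, we get $z-\Pi_Fz\in T$ whenever $\|z\|\le\alpha$. The choice $z=0$ shows that $p_0\in T$. For $z\in T^\perp$, the inclusion $F\subset p_0+T^\perp$ then forces $\Pi_Fz=p_0+z$. By \eqref{ball}, $\alpha\le\rho$, a contradiction. This proves (b).
\end{proof}

\begin{remark}\label{rem:cone}
Extendability cannot simply be omitted from (a). Let $X=Y=\R^2\times\R^3$, let $K$ be the identity, and consider the closed convex cones
\[
Q_1=\{x\in\R^3:x_1,x_3\ge0,\ x_1x_3\ge x_2^2\},\qquad Q_2=\R\times\{0\}\times\{0\}.
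\]
Let $G$ be the gauge of the convex hull of $0$ and the points $\psi_i(x)=((1-|x|^2)e_i,x)$, where $x\in Q_i$, $|x|\le\frac12$ and $i=1,2$. For $u_0=\psi_1(0)+\psi_2(0)$, we have $p_0=(e_1+e_2,0)$, and $(ii)$ holds. Unit-speed segments in $Q_i$ satisfy the bounds of Definition \ref{def:E} with $\kappa=M=2$, but they need not be extendable. Proposition \ref{prop:MNDSC} still gives $\sigma>0$.

The vectors $\pm\xi=(0,\pm\alpha,0)$ lie in the closure of $Q_1+Q_2$. The $\R^3$-component of any element of $F$ is polar to both cones, so $z=(0,\xi)$ is orthogonal to $F$. Thus $\Pi_Fz=p_0$. For $w=\lambda z$, the atoms $\psi_i(x^i)$ of the solution therefore satisfy $(c^1x^1+c^2x^2)/\lambda\to\xi$. A bound $|x^i|=O(\lambda)$ would imply $\xi\in Q_1+Q_2$, which is false.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Smooth families of extreme points}

We no longer assume $(i)$ in advance.

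\begin{assumption}[Charts]\label{ass:chart}
For each $i$, there are a Hilbert space $Z_i$ and an injective map $\psi_i$ from a neighbourhood of $0\in Z_i$ into $\calB$, such that $\psi_i(0)=u_0^i$ and $\phi_i=K\psi_i$ is of class $C^2$. For every small $r>0$, there is $\varepsilon>0$ with $\calB^i_\varepsilon\subset\psi_i(\{\|x\|<r\})$.
\end{assumption}

For $\theta=(c,x^1,\dots,x^n)$, put $\Phi(\theta)=\sum_ic^i\phi_i(x^i)$. Let $\theta_0=(c_0,0)$ and $J=\Phi'(\theta_0)$. We say that the \emph{NDSC} holds if $(i)$ and $(ii)$ hold and, for some $\kappa>0$,
\[
(p_0,\phi_i''(0)[\xi,\xi])\le-2\kappa\|\xi\|^2\qquad\forall\xi\in Z_i,\ i=1,\dots,n.
\]
For Dirac deltas this is the condition of \cite{DP}, and the injectivity of $J$ is the full-rank assumption made there. In this subsection, $\rho$ is defined by \eqref{rho} with $T=\overline{\ran J}$.

\begin{theorem}\label{thm:smooth}
Let Assumption \ref{ass:chart} hold.
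\begin{enumerate}
\item[(a)] The NDSC implies the extendable MNDSC, with $d$ the distance in the charts and $T=\overline{\ran J}$. It also implies $\sigma\ge\rho>0$.
\item[(b)] Let the $Z_i$ be finite-dimensional and let $J$ be injective. There is $\varepsilon_1>0$ with the following property. If $\alpha,\lambda_0>0$ and every pair in $N_{\alpha,\lambda_0}$ has an optimal measure in $S_{\varepsilon_1}$, then $(i)$ holds and $\alpha\le\rho$.
\end{enumerate}
When the hypotheses of both parts hold, $\sigma=\rho$, and this number is the exact threshold for recovery on $N_{\alpha,\lambda_0}$ as well.
\end{theorem}

\begin{proof}
(a) Take $A_i=\psi_i(\{\|x\|\le3r\})$ with $r$ small. The curves $t\mapsto\psi_i(x+t\xi)$, with $\|x\|\le r$ and $\|\xi\|=1$, are admissible for a suitable $M$. Those with $x=0$ have velocities $\phi_i'(0)\xi$. Any other admissible curve through $u_0^i$ is Lipschitz in the chart, so its velocity there lies in $\overline{\ran\phi_i'(0)}$. This proves the first assertion, and $\rho>0$ by Lemma \ref{lem:growth}.

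Suppose that $\sigma<\delta<\rho$. By Lemma \ref{lem:slope}, there are $p_k\in P$ with $\|p_k-p_0\|\le\delta$ such that $\Exc(p_k)$ has more than $n$ points and meets every $B_{1/k}(u_0^i)$. Along a subsequence, $p_k\rightharpoonup q$, and $(p_k,\cdot)\to(q,\cdot)$ uniformly on totally bounded subsets of $Y$. Hence $q\in F$ and $\|q-p_0\|\le\delta$. By \eqref{face}, $\Exc(q)=\{u_0^1,\dots,u_0^n\}$ and
\[
(q,\phi_i''(0)[\xi,\xi])\le-2\kappa(1-\delta/\rho)\|\xi\|^2 .
\]
The set $\{\phi_i''(0)[\xi,\xi]:\|\xi\|\le1\}$ is totally bounded. Indeed, it is uniformly approximated by second differences, which lie in the compact sets $t^{-2}(KB+KB-2Ku_0^i)$. Together with the continuity of $\phi_i''$, this shows that, for large $k$, each $(p_k,\phi_i)$ is strictly concave on a ball around $0$ independent of $k$. Uniform convergence on $K\calB$ shows that the images of these $n$ balls cover $\Exc(p_k)$ for large $k$. Thus $\#\Exc(p_k)\le n$, a contradiction.

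(b) Since $J$ is injective, $\|\theta-\theta_0\|\lesssim\|\Phi(\theta)-y_0\|$ on a neighbourhood of $\theta_0$. The atoms of an optimal measure satisfy $G=1$. We may therefore choose $\varepsilon_1$ so that every optimal measure in $S_{\varepsilon_1}$ has its parameter in this neighbourhood.

Fix $z$ with $\|z\|\le\alpha$. Let $\theta_\lambda$ be such a parameter for $w=\lambda z$, and let $p_\lambda=p_{\lambda,\lambda z}$. Neither \eqref{energy} nor Lemma \ref{lem:opt} uses $(i)$. The former gives $\Phi(\theta_\lambda)\to y_0$, hence $\theta_\lambda\to\theta_0$. The latter shows that each $(p_\lambda,\phi_i)$ has an interior maximum equal to $1$ at the recovered parameter, and that
\[
\Phi(\theta_\lambda)-y_0=\lambda(z-p_\lambda),\qquad\Phi'(\theta_\lambda)^*p_\lambda=\mathbf 1:=((1,\dots,1),0).
\]
Let $p_V=J(J^*J)^{-1}\mathbf 1\in T$, which corresponds to the vanishing-derivative pre-certificate of \cite{DP}. Then
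\begin{align*}
\|\Pi_Tp_\lambda-p_V\|&\lesssim\|J^*p_\lambda-\mathbf 1\|\lesssim\|\theta_\lambda-\theta_0\|\,\|p_\lambda\|,\\
\|\Pi_{T^\perp}(z-p_\lambda)\|&\lesssim\lambda^{-1}\|\theta_\lambda-\theta_0\|^2\lesssim\|\theta_\lambda-\theta_0\|\,\|z-p_\lambda\|.
\end{align*}
Thus $\|p_\lambda-p_V-\Pi_{T^\perp}z\|=o(1+\|p_\lambda\|)$. It follows that $p_\lambda$ is bounded and converges to $p_V+\Pi_{T^\perp}z$. This limit lies in $P$ and solves $J^*p=\mathbf 1$, so it belongs to $F$. In particular, $(i)$ holds. All elements of $F$ solve $J^*p=\mathbf 1$, whence $p_0=p_V$. Now \eqref{ball} gives $\alpha\le\rho$.

Finally, (b) and Theorem \ref{thm:sigma}(a) imply $\sigma\le\rho$, which gives the last assertion.
\end{proof}

\subsection{Radon measures and the total variation norm}

Let $G$ be the total variation norm on the Radon measures over a compact $C^2$ manifold without boundary. Let $Ku=\int\varphi\,du$, where $\varphi$ is a $C^2$ map into $Y$. The atoms are the signed Dirac deltas, and local coordinates give Assumption \ref{ass:chart} with $\dim T<\infty$. Let $x_0^1,\dots,x_0^n$ be the distinct locations of the spikes of $u_0$.

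Suppose that the NDSC holds and that the $\varphi(x_0^i)$ are linearly independent. By Theorems \ref{thm:smooth} and \ref{thm:rates}, recovery holds for every $\alpha<\rho$, with error $O(\lambda)$ on amplitudes and locations. For small $\alpha$, the dependence on $(\lambda,w)$ is Lipschitz. No independence of the derivatives of $\varphi$ is needed. For convolutions, there is also a converse.

\begin{theorem}
Let $\TT^m=(\R/2\pi\mathbb Z)^m$, $Y=L^2(\TT^m)$ and $\varphi(x)=k(x-\cdot)$. Suppose that $k\in C^2(\TT^m)$ and that $\hat k(\omega)\ne0$ for all $\omega\in\mathbb Z^m$ with $|\omega|_1\le n$. Then ESRR holds if and only if the NDSC holds. In this case, recovery on $N_{\alpha,\lambda_0}$ holds for small $\lambda_0$ if $\alpha<\rho$, and fails for every $\lambda_0$ if $\alpha>\rho$, where
\[
\rho=\inf_{x:\ \varphi(x)\notin T}\frac{1-|\eta_0(x)|}{\dist(\varphi(x),T)},\qquad T=\operatorname{span}\{\varphi(x_0^i),\partial_l\varphi(x_0^i)\}_{i,l}.
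\]
\end{theorem}

\begin{proof}
The range of $K_*$ contains all real trigonometric polynomials with frequencies $|\omega|_1\le n$. Let
\[
f_j(x)=\sum_{l=1}^m\big(1-\cos(x_l-x_{0,l}^j)\big).
\]
The products of $\prod_{j\ne i}f_j$ with $1$ and with the functions $\sin(x_l-x_{0,l}^i)$ vanish, together with their gradients, at $x_0^j$ for $j\ne i$. Their linear combinations have arbitrary value and gradient at $x_0^i$. Hence $J^*$ is onto and $J$ is injective.

By Theorem \ref{thm:smooth}, it only remains to derive the NDSC from $(i)$ and $\rho>0$. The function $f=\prod_jf_j$ belongs to $K_*(T^\perp)$. By \eqref{ball}, $\|\eta_0\pm tf\|_\infty\le1$ for some $t>0$, that is, $|\eta_0|\le1-tf$. The function $f$ is positive away from the $x_0^j$ and has a positive definite Hessian at each of them. This gives the NDSC.
\end{proof}

\subsection{The BV-seminorm and the 1-Wasserstein regularizer}

In the one-dimensional BV problem of \cite[Section 6.2]{CDG}, the extreme points are $\pm\frac12\mathbf 1_{[a,b]}$. Their weak* convergence to an extreme point of the same sign is equivalent to the convergence of the endpoints. If the kernel is $C^2$ and the endpoints lie in the interior of the allowed interval, $(a,b)$ is therefore a chart. The Hessian of the certificate is $\pm\frac12\operatorname{diag}(-\eta_0'(a),\eta_0'(b))$, so the hypotheses imposed in \cite{CDG} give the NDSC. Theorem \ref{thm:rates} adds the rate $O(\lambda)$ and Lipschitz dependence for heights and jump points. If two intervals share an endpoint, then $J$ is not injective for any kernel, and the theorem still applies.

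In \cite[Section 6.3]{CDG}, the non-zero extreme points are $(\delta_x,\delta_{\bar x})/(2+d_\TT(x,\bar x))$. The pair $(x,\bar x)$ is a chart when the two points are neither equal nor antipodal. At such atoms, the hypotheses of \cite{CDG} again give the NDSC, and the same conclusions follow.

\subsection{Sums of Hilbert norms}

Let $X=H_1\times\dots\times H_m$ be a product of separable Hilbert spaces, let $G(u)=\sum_j\|u_j\|$, and let $K$ be compact. For $i\le n$, let $u_0^i$ be a unit vector in the block $H_i$. Assume $(i)$, $(ii)$ and the linear independence of the $Ku_0^i$. The maps
\[
\psi_i(x)=\sqrt{1-\|x\|^2}\,u_0^i+x,\qquad x\in H_i,\ x\perp u_0^i,\ \|x\|<1,
\]
are charts, because weak and strong convergence agree on the unit sphere. The $i$-th block of $\eta_0$ is $u_0^i$, so $\langle\eta_0,\psi_i(x)\rangle=\sqrt{1-\|x\|^2}$ and the NDSC holds.

Here $T$ is the closure of the image of the first $n$ blocks. With finitely many measurements the rate is linear, although $J$ may have an infinite-dimensional kernel. If $K$ has infinite rank on these blocks, the error is not $o(\sqrt\lambda)$. For $m=n=1$, the hypotheses reduce to $u_0\in\ran K_*\setminus\{0\}$, so both alternatives of Theorem \ref{thm:rates} occur.

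\section{Conclusions and perspectives}

Under the source condition, Theorem \ref{thm:iff} characterizes exact sparse representation recovery for every regularizer in the setting of \cite{CDG}. Theorem \ref{thm:sigma} quantifies the admissible noise. Theorem \ref{thm:rates} shows that, with extendable curves and small $\alpha$, the rate is linear exactly when $T$ is finite-dimensional.

We have not treated the critical values $\alpha=\sigma$ and $\alpha=\rho$. It would also be interesting to find the exact rates at atoms where curves cannot be extended. Remark \ref{rem:cone} shows that the dimension alone no longer decides them.

\begin{thebibliography}{99}
\bibitem{BB} M. Benning and M. Burger. Ground states and singular vectors of convex variational regularization methods. \emph{Methods Appl. Anal.} 20, 2013.
\bibitem{Boyer} C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss. On representer theorems and convex regularization. \emph{SIAM J. Optim.} 29, 2019.
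\bibitem{BC} K. Bredies and M. Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. \emph{Calc. Var. Partial Differential Equations} 59, 2020.
\bibitem{BO} M. Burger and S. Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems} 20, 2004.
\bibitem{CDG} M. Carioni and L. Del Grande. A general theory for exact sparse representation recovery in convex optimization. arXiv:2311.08072, 2023.
\bibitem{CDG2} M. Carioni and L. Del Grande. Exact sparse representation recovery in signal demixing and group BLASSO. arXiv:2406.09922, 2024.
\bibitem{DDP} Y. De Castro, V. Duval and R. Petit. Exact recovery of the support of piecewise constant images via total variation regularization. \emph{Inverse Problems} 40, 2024.
\bibitem{DBC} L. Del Grande, C. Brune and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
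\bibitem{DL} D. Drusvyatskiy and A. S. Lewis. Optimality, identifiability, and sensitivity. arXiv:1207.6628, 2012.
\bibitem{DP} V. Duval and G. Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.} 15, 2015.
\bibitem{Gf} H. Gfrerer. On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs. \emph{Set-Valued Var. Anal.} 21, 2013.
\bibitem{Gl} G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13, 1963.
\bibitem{LT} A. S. Lewis and T. Tian. Identifiability, the KL property in metric spaces, and subgradient curves. arXiv:2205.02868, 2022.
\bibitem{NPV} T. T. A. Nghia, H. N. Pham and N. V. Vo. Stable recovery of regularized linear inverse problems. arXiv:2412.11313, 2024.
\bibitem{PKP} C. Poon, N. Keriven and G. Peyr\'e. Support localization and the Fisher metric for off-the-grid sparse regularization. arXiv:1810.03340, 2018.
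\bibitem{VPF} S. Vaiter, G. Peyr\'e and J. Fadili. Model consistency of partly smooth regularizers. arXiv:1405.1004, 2014.
\end{thebibliography}

\appendix
\section{Complements to Section \ref{sec:main}}

If $W$ is the image of a Hilbert ball under a compact operator, the following lemma is a consequence of the singular value decomposition. In general, it provides approximate versions of nonlinear singular vectors, for which see \cite{BB}. The proof selects an extremal scale, as is customary in real interpolation.

\begin{lemma}\label{lem:singular}
Let $W\subset Y$ be compact, convex and symmetric, with support function $h$ and infinite-dimensional span. For every $R>0$, there are $s\in(0,4/R]$ and a unit vector $z$ such that $h(z)\le s$ and $\dist(z,5s^{-1}W)\le\frac12$.
\end{lemma}

\begin{proof}
By compactness, $h$ tends to zero along any orthonormal sequence in $\operatorname{span}W$. For a unit vector $y$ we have $\dist(y,RW)\ge1-Rh(y)$. We can thus choose a unit vector $y\in\operatorname{span}W$ such that the function $g(t)=\dist(y,tW)$ satisfies $g(R)\ge\frac12$.

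The function $g$ is continuous, is at most $1$, and vanishes for large $t$. Hence $t\,g(t)^2$ attains a positive maximum at some $t\ge R/4$. Set
\[
a=\Pi_{tW}y,\qquad z=\frac{y-a}{g(t)},\qquad s=\frac{g(t)}t\le\frac4R .
\]
The characterization of the projection gives $(z,a)=t\,h(z)$, and so $(z,y)=g(t)+t\,h(z)$. By maximality,
\[
\sqrt2\,g(t)\ge g(t/2)\ge(z,y)-\tfrac t2h(z)=g(t)+\tfrac t2h(z).
\]
Therefore $h(z)\le2(\sqrt2-1)s\le s$. Maximality also gives $g(4t)\le g(t)/2$. Since $4tW-a\subset5tW$, we get $\dist(y-a,5tW)\le g(t)/2$. Dividing by $g(t)$ concludes the proof.
\end{proof}

\end{document}
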